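\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red]{hyperref}
\allowdisplaybreaks
\def\E{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\1{\mathbf{1}}
\def\O{\mathcal{O}}
\def\bt{\bar\tau}
\newcommand{\dz}[1]{\|#1\|_{\Z}}
\newcommand{\tod}{\stackrel{\mathcal D}{\to}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Arithmetic Thresholds in Central Limit Theorems for Averaged SGD Quantile Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

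\begin{abstract}
Stochastic gradient descent (SGD) for the $\tau$-th quantile with a constant learning rate $\eta$ has a stationary theory when $\tau$ is rational. Wei, Li, Chen and Wu conjectured an extension to irrational $\tau$. We determine how far such an extension can go. The stationary distribution extends to every level, but the central limit theorem (CLT) for time averages does not, however small $\eta$ is. For every data distribution with a density, the empirical distribution function of the iterates obeys a pointwise CLT if and only if $q^2\,\mathrm{dist}(q\tau,\Z)\to\infty$ along the integers $q$. For the averaged iterate, $q^2$ is replaced by $q^{2s+2}$ when the $s$-th derivative of the data distribution function has jumps of one sign. The exceptional levels then have Hausdorff dimension $2/(2s+3)$. For logistic data we compute the stationary distribution in closed form at all levels, and $q^2$ is replaced by $e^{4\pi^2q/\eta}$. When these conditions fail, no centering and scaling of the stationary sums has a nondegenerate limit. For normal and Cauchy data and all but countably many $\eta$, any prescribed rate of convergence fails at a generic level. Although the exceptional levels have Lebesgue measure zero, the variance integrated over an interval of levels exceeds the CLT prediction by an explicit sum over the rationals.
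\end{abstract}

\begin{IEEEkeywords}
stochastic gradient descent, quantile estimation, central limit theorem, lower bounds, Diophantine approximation
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{veraging} the iterates is the usual way to turn stochastic gradient descent (SGD) into an estimator with a Gaussian limit \cite{PJ}. With a constant learning rate, the supporting theory has two parts. The iterates have a unique stationary distribution, and their time averages satisfy a central limit theorem (CLT) around the stationary mean. Both parts are known for several large classes of losses \cite{DDB,YBVE,ZHCX}.

The quantile recursion belongs to none of these classes. Wei, Li, Chen and Wu \cite{WLCW} built its stationary theory at rational quantile levels, where the iterates stay on a lattice. They proved that the stationary distribution becomes Gaussian as the learning rate vanishes, and they left the stationary distribution at irrational levels as a conjecture. Wei, Li, Wang and Wu \cite{WLWW} later obtained Gaussian limits at all levels by letting the learning rate vanish with the sample size. One may therefore suspect that the arithmetic of the level matters only to the method of proof.

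This paper shows that it matters to the algorithm. At a fixed learning rate, the first part of the theory holds at all irrational levels. The second part holds exactly when the level is not too well approximated by rationals, and the threshold is set by the smoothness of the data.

\subsection{Our Contributions}
Let $X_1,X_2,\ldots$ be i.i.d.\ with distribution function $F$. Fix $\tau\in(0,1)$ and $\eta>0$, and let $\theta_0$ be independent of the data. We study
\begin{equation}\label{sgd}
\theta_{n+1}=\theta_n+\eta\,(\tau-\1_{X_{n+1}\le\theta_n}),\qquad
\bar\theta_n=\frac1n\sum_{j=0}^{n-1}\theta_j .
\end{equation}
Write $\theta_\infty$ for a variable with the stationary distribution and $\dz{x}$ for the distance from $x$ to $\Z$. For the Beta$(2,3)$ data simulated in \cite{WLCW}, our main theorem says that for every irrational $\tau$, every $\eta$ and every initial point,
\[
\sqrt n\,(\bar\theta_n-\E\theta_\infty)\ \text{converges in distribution}
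\quad\Longleftrightarrow\quad \lim_{q\to\infty}q^6\dz{q\tau}=\infty .
\]

We make three contributions. \textbf{(a)} We show that \eqref{sgd} is an exact rounding of implicit SGD. This settles Conjecture~1 of \cite{WLCW} with no assumption on $F$, and it leads to a closed-form stationary distribution for logistic data (Section~\ref{setup}). \textbf{(b)} Our main result is a necessary and sufficient condition on $\tau$ for the CLT. It comes with the exact polynomial rate beyond the threshold and the Hausdorff dimension of the exceptional levels (Section~\ref{theory}). \textbf{(c)} We show that the obstruction also occurs for normal and Cauchy data, and that it survives integration over $\tau$ (Section~\ref{generic}). Section~\ref{sketch} explains the main argument, and the Appendix completes all proofs.

\subsection{Related Works}
\textbf{Constant learning rates.} Stationary distributions and CLTs for averages are available for smooth strongly convex losses \cite{DDB}, for dissipative losses under a minorization condition \cite{YBVE}, and for smooth sub-quadratic losses \cite{ZHCX}. Appendix~K of \cite{ZHCX} observes that Wasserstein contraction fails for \eqref{sgd}. The analysis of flat minima in \cite{ZMM} needs a differentiable stochastic gradient, which excludes \eqref{sgd}. A lower bound in \cite{WLWW} shows that $\bar\theta_n$ can have a non-negligible bias for the true quantile. The failure found here is of another kind, since we center at the stationary mean and allow a stationary start.

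\noindent\textbf{One-bit quantizers.} For $\tau=1/2$, the recursion \eqref{sgd} is a delta modulator with i.i.d.\ input \cite{Gersho}. For constant data it is a first-order sigma-delta modulator with input $\tau$, whose error is known to peak near rational inputs \cite{CB}. Invariant sets that tile the state space are an established tool in that field \cite{GT}. Lemma~\ref{round} exhibits a moving tile of this kind and identifies its motion with implicit SGD \cite{TA}.

\noindent\textbf{Rotations.} Small denominators are a known source of counterexamples to the CLT. For random rotations by a Liouville angle, Czudek \cite{Czudek} constructs a smooth observable, depending on the angle, for which the CLT fails. See \cite{CD} for positive results and \cite{DFS} for walks in Liouville environments. Our treatment of sums along a rotation uses the classical Denjoy--Koksma and Ostrowski arguments; see, e.g., \cite{CL,KN}. In our problem the observable on the circle cannot be chosen. It is determined by $F$ and $\tau$ through an implicitly defined stationary distribution, and a sharp threshold requires both upper and lower bounds on its Fourier coefficients.

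\subsection{Notation}
We write $\bt=1-\tau$, $e(x)=e^{2\pi ix}$ and $\|Z\|_2=(\E Z^2)^{1/2}$. The fractional part of $x$ is $\{x\}$, and fractions $p/q$ are in lowest terms. For a $1$-periodic function $m$, let $\hat m(k)=\int_0^1m(u)e(-ku)\,du$. The Fej\'er kernel is
\[
\Phi_n(x)=\frac1n\Big|\sum_{j=0}^{n-1}e(jx)\Big|^2=\sum_{|l|<n}\Big(1-\frac{|l|}{n}\Big)e(lx).
\]
The irrationality exponent $\mu(\tau)\in[2,\infty]$ is the supremum of those $\mu$ for which $\dz{q\tau}\le q^{1-\mu}$ for infinitely many $q$. Positive constants $c,C$, and those implied by $\O$ and $\asymp$, may depend on $F,\tau,\eta$ and the observable unless stated otherwise.

\section{SGD Quantile Estimators as a Rounded Markov Chain}\label{setup}
The two possible steps of \eqref{sgd} differ by $\eta$. Hence $\theta_n\equiv\theta_0+n\eta\tau\pmod\eta$ whatever the data are. To isolate the random part of the iterate, consider the implicit (proximal) SGD recursion for the quantile loss,
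\begin{equation}\label{imp}
Y_{n+1}=\med(Y_n-\eta\bt,\ X_{n+1},\ Y_n+\eta\tau),
\end{equation}
where $\med$ is the median of three numbers. Let $R(y,u)$ be the unique point of $u+\eta\Z$ in the window $[y-\eta\bt,\,y+\eta\tau)$.

\begin{lemma}[Rounding identity]\label{round}
Suppose that $\theta_0$ lies in the window of $Y_0$, as it does when $Y_0=\theta_0$. Then, for every data sequence and every $n\ge0$,
\[
\theta_n=R(Y_n,\ \theta_0+n\eta\tau).
\]
\end{lemma}
\begin{proof}
It suffices to show by induction that $\theta_n$ lies in the window of $Y_n$. If $X_{n+1}\le\theta_n$, then $\theta_{n+1}=\theta_n-\eta\bt$ and $Y_{n+1}=\max(X_{n+1},Y_n-\eta\bt)\in(\theta_n-\eta,\theta_n]$. If $X_{n+1}>\theta_n$, then $\theta_{n+1}=\theta_n+\eta\tau$ and $Y_{n+1}=\min(X_{n+1},Y_n+\eta\tau)\in(\theta_n,\theta_n+\eta]$. In both cases $\theta_{n+1}-Y_{n+1}\in[-\eta\bt,\eta\tau)$.
\end{proof}

The chain \eqref{imp} forgets its initial point geometrically fast at every level. This gives the first part of the theory.

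\begin{proposition}[Stationary distribution]\label{stat}
Let $F$, $\tau$ and $\eta$ be arbitrary.
\begin{enumerate}
\item[(a)] The chain \eqref{imp} has a unique stationary distribution $G$. It has exponential tails and depends weakly continuously on $(F,\tau)$.
\item[(b)] Let $Y\sim G$, and given $Y$ let $\theta_\infty$ be uniform on the window of $Y$. The law $\mathcal P_\tau$ of $\theta_\infty$ is stationary for \eqref{sgd}. If $\tau$ is irrational, it is the only stationary distribution.
\item[(c)] If $\tau=p/q$, the stationary distribution on the lattice $\theta_0+(\eta/q)\Z$ is that of a uniform choice among the $q$ lattice points in the window of $Y$. Its Kolmogorov distance from $\mathcal P_{p/q}$ is at most $1/q$.
\end{enumerate}
In particular, if rational levels converge to an irrational $\tau$, their lattice stationary distributions converge to $\mathcal P_\tau$, as conjectured in \cite{WLCW}.
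\end{proposition}

A closed form was obtained in \cite{WLCW} only at $\tau=1/2$, where the lattice chain is reversible. For logistic data there is one at every level. Products of a similar kind occur in the analysis of approximate counting \cite{Flajolet}.

\begin{proposition}[Logistic data]\label{logistic}
Let $F(x)=1/(1+e^{-x})$, $a=\eta\tau$ and $b=\eta\bt$. For all $z\in\mathbb C$, with removable singularities filled in,
\begin{equation}\label{product}
\E e^{zY}=\frac{\pi z}{\sin\pi z}\prod_{j=1}^\infty
\frac{(1-e^{-a(j-z)})(1-e^{-b(j+z)})}{(1-e^{-aj})(1-e^{-bj})},
\qquad
\E e^{z\theta_\infty}=\frac{e^{az}-e^{-bz}}{\eta z}\,\E e^{zY}.
\end{equation}
\end{proposition}

\section{Theoretical Results}\label{theory}
We consider the sums
\[
S_n=\sum_{j=0}^{n-1}\big(g(\theta_j)-\E g(\theta_\infty)\big)
\]
for two observables. The choice $g(\theta)=\theta$ gives the averaged estimator. The choice $g(\theta)=\1_{\theta>x}$ gives one minus the empirical distribution function of the iterates. For the average, the threshold depends on the following index.

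\begin{assumption}[Singularity of order $s$]\label{sing}
For $s=0$, the distribution $F$ is nondegenerate and has an atom. For an integer $s\ge1$, the distributional derivatives $F',\ldots,F^{(s)}$ are functions of bounded variation on $\R$. Moreover, $dF^{(s)}$ is the sum of an absolutely continuous measure and a nonzero atomic measure whose atoms all have the same sign.
\end{assumption}

Nondegenerate discrete distributions have $s=0$. The exponential and Pareto distributions have $s=1$, and the Laplace and Beta$(2,3)$ distributions have $s=2$. A Gamma distribution with integer shape $k$ has $s=k$. The singularity may be far from the target quantile, so Assumption~\ref{sing} is compatible with the local smoothness assumed in \cite{WLCW}.

We treat three settings, each with its own function $r$:
\begin{center}
\begin{tabular}{clll}
 & Observable & Data & $r(q)$\\ \hline
(A) & $g(\theta)=\1_{\theta>x}$ & any $F$ with a density and $0<F(x)<1$ & $q^{-1}$\\
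(B) & $g(\theta)=\theta$ & Assumption~\ref{sing} & $q^{-s-1}$\\
(C) & $g(\theta)=\theta$ & $F(x)=1/(1+e^{-x})$ & $e^{-2\pi^2q/\eta}$
\end{tabular}
\end{center}

\begin{theorem}[Sharp threshold]\label{main}
Let $\tau$ be irrational and $\eta>0$. In each of the settings (A)--(C), the following are equivalent.
\begin{enumerate}
\item[(i)] $\dz{q\tau}/r(q)^2\to\infty$ as $q\to\infty$.
\item[(ii)] There is $\sigma^2>0$ such that $S_n/\sqrt n\tod\mathcal N(0,\sigma^2)$ for every initial distribution.
\item[(iii)] For some fixed initial point, $S_n/\sqrt n$ converges in distribution.
\item[(iv)] For $\theta_0\sim\mathcal P_\tau$, there are constants $a_n>0$ and $b_n$ such that $(S_n-b_n)/a_n$ has a nondegenerate limit distribution.
\end{enumerate}
Moreover, for arbitrary $F$ and either observable, the condition $q^2\dz{q\tau}\to\infty$ implies (ii) with some $\sigma^2\ge0$.
\end{theorem}

The last condition holds for almost every $\tau$, and for every algebraic irrational $\tau$ by Roth's theorem \cite{Bugeaud}. Setting (B) with $s=0$ shows that no weaker condition gives a CLT for $\bar\theta_n$ under all $F$. The next two corollaries describe what happens beyond the threshold.

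\begin{corollary}[Exact rate and dimension]\label{rate}
Consider setting (B), or setting (A) with $s$ read as $0$. For every $\eta>0$, every irrational $\tau$ and every fixed initial point,
\[
\limsup_{n\to\infty}\frac{\log\|S_n/n\|_2}{\log n}=-\min\Big\{\frac12,\ \frac{s+1}{\mu(\tau)-1}\Big\}.
\]
The irrational levels at which (ii) fails form a set of Hausdorff dimension $2/(2s+3)$.
\end{corollary}

For example, take Beta$(2,3)$ data and $\tau=3/4+\sum_{k\ge1}2^{-8^k}=0.7539\ldots$. Then $\dz{q\tau}\le2q^{-7}$ for $q=2^{8^k}$. So the CLT fails at every learning rate, and $\|\bar\theta_n-\E\theta_\infty\|_2\ge n^{-3/7-o(1)}$ along a subsequence.

\begin{corollary}[Critical learning rate]\label{critical}
In setting (C), suppose that $\beta=\limsup_{q\to\infty}q^{-1}\log(1/\dz{q\tau})$ lies in $(0,\infty)$. Then the CLT for $\bar\theta_n$ holds if $\eta<4\pi^2/\beta$ and fails if $\eta>4\pi^2/\beta$.
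\end{corollary}

\begin{remark}[Nature of the obstruction]
From a fixed initial point, $(S_n-\E S_n)/\sqrt n$ is asymptotically normal at every irrational level; see Lemma~\ref{decomp}. What destroys (iii) is a persistent oscillation of $\E S_n$, which depends on $\theta_0$ and on the unknown $F$. Under a stationary start this oscillation is random. Statement (iv) shows that no deterministic normalization can then repair the CLT.
\end{remark}

\section{Generic Levels and Integrated Variance}\label{generic}
Theorem~\ref{main} needs precise information about $F$. A weaker property already rules out any rate of convergence that is valid at all levels. Put
\[
c_k(\tau)=\E\,e(kY/\eta),\qquad k\in\Z,
\]
where $Y\sim G$ at level $\tau$. We call $p/q$ \emph{resonant} if $c_{lq}(p/q)\ne0$ for some $l\ge1$. By Proposition~\ref{stat}(c) and \eqref{fourier} below, this happens exactly when the mean of the lattice stationary distribution of \cite{WLCW} depends on $\theta_0$.

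\begin{proposition}[Resonance]\label{res}
In settings (B) and (C), all rational levels are resonant for every $\eta$. If $F$ is a normal or a Cauchy distribution, all rational levels are resonant for every $\eta$ outside a countable set.
\end{proposition}

\begin{theorem}[No rate at generic levels]\label{norate}
Fix $F$ and $\eta$ such that the resonant levels are dense in $(0,1)$. For every positive sequence $\gamma_n\to0$, there is a dense $G_\delta$ set of irrational levels at which $(\bar\theta_n-\E\theta_\infty)/\gamma_n$ is not tight for any fixed initial point.
\end{theorem}

The exceptional levels have measure zero, but their effect is not lost when the risk is integrated over $\tau$. Such integrals measure the $L^2$ error of an estimated quantile curve. Let $\sigma^2(\tau)$ be the limiting variance of $\sqrt n(\bar\theta_n-\E\theta_\infty)$, which Theorem~\ref{main} provides for almost every $\tau$.

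\begin{theorem}[Integrated variance]\label{integrated}
Let $F$ and $\eta$ be arbitrary, and start the recursion at each level $\tau$ from $\mathcal P_\tau$. For every compact interval $I\subset(0,1)$ with irrational endpoints,
\[
\lim_{n\to\infty}\int_I n\Var\big(\bar\theta_n(\tau)\big)\,d\tau=\int_I\sigma^2(\tau)\,d\tau+\sum_{p/q\in I}w(p/q),
\qquad
w(p/q)=\frac{\eta^2}{2\pi^2}\sum_{l=1}^\infty\frac{|c_{lq}(p/q)|^2}{(lq)^3}.
\]
In setting (C), $w(p/q)=\sum_{l\ge1}2\pi^2/\big(lq\sinh^2(2\pi^2lq/\eta)\big)$.
\end{theorem}

Thus the limiting variance, viewed as a measure in $\tau$, has an atom at each resonant level. In all cases of Proposition~\ref{res}, the pointwise CLT understates the integrated variance on every interval.

\section{Proof Sketch of Theorem \ref{main}}\label{sketch}
From here on, except in Appendix~\ref{appLog}, data and iterates are measured in units of $\eta$. The steps of \eqref{sgd} are then $\tau$ and $-\bt$, and $F$ denotes the rescaled distribution function. Settings (A) and (B) are invariant under this rescaling, and $c_k=\E\,e(kY)$ is unchanged. Define
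\[
m(u)=\E g(R(Y,u))-\E g(\theta_\infty),\qquad
D_n(u)=\sum_{j=0}^{n-1}m(u+j\tau),\qquad
m_q(u)=\frac1q\sum_{j=0}^{q-1}m\Big(u+\frac jq\Big).
\]
Both observables are nondecreasing and satisfy $g(t+1)-g(t)\le1$. For each $y$, the function $u\mapsto g(R(y,u))$ is $1$-periodic and agrees with $g$ on the window of $y$. Hence $m$ is $1$-periodic, has mean zero, and has variation at most $2$ over a period. Comparing a Riemann sum with its integral gives
\begin{equation}\label{koksma}
\sup_u|m_q(u)|\le2/q .
\end{equation}
The Fourier series of $m_q$ is $\sum_{l\ne0}\hat m(lq)e(lqu)$. The proof has three steps.

\textbf{Step 1.} We separate the rotation from the noise. The noise is Gaussian in the limit at every irrational level.

\begin{lemma}[Decomposition]\label{decomp}
Let $F$ be arbitrary, let $\tau$ be irrational, and let $\theta_0=u$. Then $S_n=D_n(u)+W_n+E_n$, where for every sufficiently small $\epsilon>0$,
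\[
\E W_n=0,\qquad \E W_n^2\le Cn,\qquad \|E_n\|_2\le Ce^{\epsilon|u|}.
\]
The constant $C=C(\epsilon)$ is uniform in $u$ and in $\tau$ from a compact subset of $(0,1)$. There is $\sigma^2\ge0$, not depending on $u$, such that $\E W_n^2/n\to\sigma^2$ and $W_n/\sqrt n\tod\mathcal N(0,\sigma^2)$. In settings (A)--(C), $\sigma^2>0$.
\end{lemma}

\textbf{Step 2.} When $\tau$ is close to $p/q$, the orbit of the rotation looks like a slowly drifting lattice of mesh $1/q$. The following variant of the Denjoy--Koksma inequality makes this precise, with an error that does not accumulate.

\begin{lemma}[Drifting lattice]\label{drift}
Let $\delta=q\tau-p\ne0$, and let $b\ge0$ be an integer with $bq|\delta|\le1$. Then for every $u$,
\[
\Big|D_{bq}(u)-\frac q\delta\int_u^{u+b\delta}m_q(t)\,dt\Big|\le2 .
\]
\end{lemma}
\begin{proof}
Write $j=kq+l$ with $0\le k<b$ and $0\le l<q$. Modulo $1$, the point $u+j\tau$ equals $u+lp/q+(k+l/q)\delta$. It therefore lies in the closed interval $I_{k,l}$ with endpoints $u+lp/q+k\delta$ and $u+lp/q+(k+1)\delta$. The value $m(u+j\tau)$ differs from the average of $m$ over $I_{k,l}$ by at most the variation of $m$ on $I_{k,l}$. Since $p$ and $q$ are coprime, these averages sum to the integral term. Since $b|\delta|\le1/q$, the intervals have disjoint interiors modulo $1$, so the variations sum to at most $2$.
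\end{proof}

\textbf{Step 3.} We determine the size of $m_q$. In setting (B), this amounts to showing that $G$ has a singularity of exactly the same order as $F$.

\begin{lemma}[Size of the oscillation]\label{profile}
In settings (A)--(C), for every $\tau\in(0,1)$ there are $c,C,K$ such that
\[
\sup_u|m_q(u)|\le Cr(q)\ \text{ for all }q,\qquad
\max_{1\le l\le K}|\hat m(lq)|\ge c\,r(q)\ \text{ for all large }q .
\]
\end{lemma}

By Steps 2 and 3, $D_n$ reaches the size $r(q)/|\delta|$ at times $n\asymp1/|\delta|$. By Step 1, the noise at such times has size $|\delta|^{-1/2}$. Comparing the two gives condition (i). The complete argument is in Appendix~\ref{appMain}.

\section{Discussion}
The rationality assumption of \cite{WLCW} can be removed from the existence and uniqueness of the stationary distribution. For time averages it can only be weakened, and Theorem~\ref{main} gives the weakest possible replacement. The obstruction belongs to the regime in which $\eta$ is fixed and $n\to\infty$. Rounding moves each iterate by less than $\eta$, so it is invisible in $\sqrt n\,\bar\theta_n$ when $\sqrt n\,\eta\to0$, as in the limit theorems of \cite{WLWW}.

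Two questions remain open. For normal and Cauchy data we have proved failure at generic levels, but we have not found the exact threshold or removed the countable set of learning rates. We also do not know whether resonant levels are dense for every pair $(F,\eta)$.

\appendices
\section{Proof of Proposition \ref{stat}}\label{appStat}
If $X_{n+1}\le y$, then $Y_{n+1}\le y$ exactly when $Y_n\le y+\bt$. If $X_{n+1}>y$, then $Y_{n+1}\le y$ exactly when $Y_n\le y-\tau$. So the distribution function of $Y_n$ evolves by the positive operator
\[
Qh(y)=F(y)h(y+\bt)+(1-F(y))h(y-\tau).
\]

\begin{lemma}[Contraction]\label{contr}
For every sufficiently small $\epsilon>0$, there are $\kappa\in(0,1)$ and a function $v(y)\asymp e^{-\epsilon|y|}$ such that $Qv\le\kappa v$. The range of $\epsilon$ and the constants are uniform when $\tau$ lies in a compact subset of $(0,1)$ and $F$ lies in a tight family.
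\end{lemma}
\begin{proof}
Let $z$ be a $\tau$-th quantile of $F$ and let $d=\min(\tau,\bt)$. Put $v(y)=1/\cosh(\epsilon(y-z))$ and $T=\tanh(\epsilon(y-z))$. Since $v(y+t)/v(y)=(\cosh\epsilon t+T\sinh\epsilon t)^{-1}$, we have, with an absolute constant in the remainder,
\[
\frac{Qv(y)}{v(y)}=1-\epsilon T\,(F(y)-\tau)+\epsilon^2\Big(T^2-\frac12\Big)\big[F(y)\bt^2+(1-F(y))\tau^2\big]+\O(\epsilon^3).
\]
Here $T(F(y)-\tau)\ge0$. If $|T|\le1/2$, the ratio is at most $1-\epsilon^2d^2/4+\O(\epsilon^3)$. If $|T|>1/2$, then $|y-z|>1/(2\epsilon)$, so $|F(y)-\tau|\ge d/2$ for small $\epsilon$. The ratio is then at most $1-\epsilon d/4+\O(\epsilon^2)$. Under the stated conditions $z$ is bounded and these estimates are uniform.
\end{proof}

\begin{proof}[Proof of Proposition \ref{stat}]
(a) Let $Y_n^x$ be the chain \eqref{imp} started at $x$. Its distribution function is $G_n^x=Q^n\1_{[x,\infty)}$. The differences $G_1^0-G_0^0$ and $G_0^x-G_0^0$ are bounded by $Cv$ and $Ce^{\epsilon|x|}v$, respectively. By Lemma~\ref{contr}, $G_n^0$ converges uniformly to a distribution function $G=QG$, and
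\begin{equation}\label{geo}
|G_n^0-G|\le C\kappa^nv,\qquad |G_n^x-G_n^0|\le C\kappa^ne^{\epsilon|x|}v .
\end{equation}
The case $n=0$ gives the exponential tails, and convergence from every $x$ gives uniqueness. For fixed $n$, the variable $Y_n^0$ is a continuous function of $(\tau,X_1,\ldots,X_n)$. Since \eqref{geo} is uniform in the sense of Lemma~\ref{contr}, $G$ is weakly continuous in $(F,\tau)$.

(b) Let $Y_0\sim G$, and let $U$ be uniform on $[0,1)$ and independent of everything else. Then $\theta_0=R(Y_0,U)$ has law $\mathcal P_\tau$. By Lemma~\ref{round}, $\theta_1=R(Y_1,U+\tau)$, which has the same law. Next, for $t\in u+\Z$,
\begin{equation}\label{cdf}
R(y,u)\le t\iff y\le t+\bt .
\end{equation}
Summing \eqref{geo} over the lattice shows that the total variation distance between $R(Y_n^x,u)$ and $R(Y,u)$ tends to zero, uniformly in $u$. For each $t$, the function $u\mapsto\P(R(Y,u)>t)$ is periodic and of bounded variation. If $\tau$ is irrational, Lemma~\ref{round} and Weyl's equidistribution theorem \cite{KN} give $n^{-1}\sum_{j<n}\P(\theta_j>t)\to\P(\theta_\infty>t)$ from every initial point. Integrating against any stationary distribution proves uniqueness.

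(c) The same two arguments apply with $U$ uniform on $\theta_0+\{0,1/q,\ldots,(q-1)/q\}$. A uniform choice among the $q$ lattice points of a unit window is within Kolmogorov distance $1/q$ of the uniform law on that window. Finally, rationals that converge to an irrational have denominators tending to infinity, so the last assertion follows from (a).
\end{proof}

We record a positivity property for later use. The density of $\mathcal P_\tau$ is
\[
\rho(y)=G(y+\bt)-G(y-\tau)\le Cv(y).
\]

\begin{lemma}[Positivity]\label{pos}
If $J$ is an interval or a single point with $\P(X_1\in J)>0$, then $\P(Y\in J)>0$. Moreover, $\rho>0$ on the convex hull of the support of $F$.
\end{lemma}
\begin{proof}
As long as the observations fall in $J$, the chain \eqref{imp} moves towards $J$ by at least $\min(\tau,\bt)$ per step until it enters $J$. So $J$ is reached with positive probability from every point, and stationarity gives $\P(Y\in J)>0$. Now let $y$ lie in the convex hull. Both $(-\infty,y+\bt]$ and $(y-\tau,\infty)$ have positive probability under $F$. With positive probability the stationary chain starts in the first and visits the second. Its steps are shorter than $1$, so it then visits $(y-\tau,y+\bt]$. Hence $\rho(y)>0$.
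\end{proof}

\section{Proof of Proposition \ref{logistic}}\label{appLog}
\begin{proof}
We use the original units. Since $F(y)/(1-F(y))=e^y$, the equation $G=QG$ reads
\[
G(y)-G(y-a)=e^y\big(G(y+b)-G(y)\big).
\]
Let $M(z)=\E e^{zY}$. Multiplying by $e^{zy}$ and integrating gives
\begin{equation}\label{func}
M(z)\,\frac{e^{az}-1}{z}=M(z+1)\,\frac{1-e^{-b(z+1)}}{z+1}.
\end{equation}
For real $z$ this holds in $(0,\infty]$ by Tonelli's theorem. As $M(0)=1$, it follows that $M$ is finite at all integers. So $M$ is entire and \eqref{func} holds on $\mathbb C$.

Let $M_0(z)$ be the right side of the first formula in \eqref{product}. Shifting the index in the product gives
\[
\frac{M_0(z+1)}{M_0(z)}=-\frac{z+1}{z}\cdot\frac{1-e^{az}}{1-e^{-b(z+1)}},
\]
so $M_0$ also satisfies \eqref{func}. Thus $h=M/M_0$ is meromorphic and $1$-periodic. On the strip $|\mathrm{Re}\,z|\le1/2$, the modulus of the infinite product is bounded above and below by positive constants, and $M$ is bounded. Hence $h$ is entire and $|h(z)|\le Ce^{\pi|\mathrm{Im}\,z|}$. The Fourier coefficient $\int_{-1/2}^{1/2}h(x+iy)e^{-2\pi ik(x+iy)}dx$ does not depend on $y$, and its modulus is at most $Ce^{\pi|y|+2\pi ky}$. It therefore vanishes for $k\ne0$, and $h\equiv h(0)=1$. The second formula follows from Proposition~\ref{stat}(b).
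\end{proof}

\section{Proof of Lemma \ref{decomp}}
\begin{proof}
The map $x\mapsto Y_n^x$ is nondecreasing and $1$-Lipschitz. So $\Delta=R(Y_n^x,u)-R(Y_n^0,u)$ is an integer of fixed sign with $|\Delta|\le1+|x|$. By \eqref{cdf} and \eqref{geo},
\[
\E|\Delta|=\sum_{t\in u+\Z}|G_n^x-G_n^0|(t+\bt)\le C\kappa^ne^{\epsilon|x|}.
\]
Since $0\le g(t+1)-g(t)\le1$, we obtain, uniformly in $u$,
\begin{equation}\label{couple}
\|g(R(Y_n^x,u))-g(R(Y_n^0,u))\|_2\le C\kappa^{n/2}e^{\epsilon|x|}.
\end{equation}

Extend the data to an i.i.d.\ sequence indexed by $\Z$. Let $Y_{j,L}$ be the value at time $j$ of \eqref{imp} started from $0$ at time $j-L$, and put $\xi_{j,L}=g(R(Y_{j,L},u+j\tau))$. One step from $0$ ends in $[-1,1]$, so \eqref{couple} gives $\|\xi_{j,L+1}-\xi_{j,L}\|_2\le C\kappa^{L/2}$. Hence $\xi_{j,L}$ converges in $L^2$ to a variable $\xi_j$ as $L\to\infty$. By the total variation convergence in Appendix~\ref{appStat}, $\xi_j$ has the law of $g(R(Y,u+j\tau))$. Lemma~\ref{round} and \eqref{couple} give $\|g(\theta_j)-\xi_{j,j}\|_2\le C\kappa^{j/2}e^{\epsilon|u|}$. The decomposition and the bound on $E_n$ therefore hold with
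\[
W_n=\sum_{j<n}(\xi_j-\E\xi_j),\qquad E_n=\sum_{j<n}(g(\theta_j)-\xi_j).
\]

Let $W_{n,L}=\sum_{j<n}(\xi_{j,L}-\E\xi_{j,L})$, so that $W_{n,0}=0$. The sequence $(\xi_{j,L+1}-\xi_{j,L})_j$ is $L$-dependent. Thus
\begin{equation}\label{mdep}
\|W_n-W_{n,L}\|_2\le C\sqrt n\sum_{l\ge L}\sqrt{2l+1}\,\kappa^{l/2},
\end{equation}
and $L=0$ gives $\E W_n^2\le Cn$. All constants so far are uniform as in Lemma~\ref{contr}.

For fixed $L$ and $l$, the covariance $\Cov(\xi_{j,L},\xi_{j+l,L})$ is a bounded periodic function of $u+j\tau$. By dominated convergence it is continuous outside a countable set, which is determined by the atoms of $Y_{0,L}$ and the jump of $g$. It is thus Riemann integrable. Weyl's theorem gives $\E W_{n,L}^2/n\to\sigma_L^2$, where $\sigma_L^2$ does not depend on $u$. The CLT for uniformly bounded $L$-dependent sequences with convergent normalized variance \cite{Berk} yields $W_{n,L}/\sqrt n\tod\mathcal N(0,\sigma_L^2)$. By \eqref{mdep}, $\sigma_L$ converges to some $\sigma$, and both limits pass to $W_n$.

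Each $\xi_{j,L}$ is a nondecreasing function of independent variables. So all covariances are nonnegative \cite{EPW}, and $\E W_n^2\ge\sum_{j<n}\Var\xi_j$. Weyl's theorem and Jensen's inequality give
\[
\sigma^2\ge\int_0^1\Var g(R(Y,u))\,du\ge\Var\tilde g(Y),\qquad \tilde g(y)=\int_{y-\bt}^{y+\tau}g(t)\,dt .
\]
In settings (A)--(C), the continuous function $\tilde g$ is not constant on the support of $F$. This support is contained in that of $G$ by Lemma~\ref{pos}. Hence $\sigma^2>0$.
\end{proof}

\section{Proof of Lemma \ref{profile}}
We first transfer the regularity of $F$ to $G$.

\begin{lemma}[Regularity]\label{reg}
If $F$ has a density, so does $G$. Under Assumption~\ref{sing}, $dG^{(s)}=\pm\nu_1+\nu_2$, where $\nu_1$ is a finite positive measure with an atom and $\nu_2$ is a finite absolutely continuous signed measure.
\end{lemma}
\begin{proof}
For $s=0$, take $\nu_1=dG$ and apply Lemma~\ref{pos} to an atom of $F$. From now on let $F$ have a density $f$.

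Let $\mathcal E$ be the class of signed measures $\nu$ with $|\nu|_\epsilon:=\int e^{\epsilon|y|}d|\nu|<\infty$ for some $\epsilon>0$. We identify functions with absolutely continuous measures, and let $Q$ act on measures by the same shifts and multiplications. Write $Q^nh(y)=\sum_{j\in\Z}a_{n,j}(y)h(y-n\tau+j)$ with $a_{n,j}\ge0$. Lemma~\ref{contr} gives $a_{n,j}(y)\le\kappa^nv(y)/v(y-n\tau+j)$. Therefore, for every small $\epsilon$,
\[
|Q^n\nu|_{\epsilon/2}\le\kappa^n\int\sum_{j}e^{\epsilon|x+n\tau-j|/2}\,\frac{v(x+n\tau-j)}{v(x)}\,d|\nu|(x)\le C\kappa^n|\nu|_\epsilon .
\]
Consequently, for $\nu,\zeta\in\mathcal E$,
\begin{equation}\label{neumann}
\nu=Q\nu+\zeta\quad\Longrightarrow\quad\nu=\sum_{n\ge0}Q^n\zeta\ \text{ and }\ |\nu|_{\epsilon/2}\le C|\zeta|_\epsilon .
\end{equation}
The operator $Q$ preserves absolute continuity, pure atomicity and positivity.

Put $\nabla h(y)=h(y+\bt)-h(y-\tau)$, so that $Qh=h(\cdot-\tau)+F\,\nabla h$ and $\rho=\nabla G$. For $h$ of locally bounded variation, the product rule gives
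\begin{equation}\label{leib}
d(Qh)=Q\,dh+f\,\nabla h\,dy .
\end{equation}
Thus $dG=Q\,dG+f\rho\,dy$, and $G$ has a density in $\mathcal E$ by \eqref{neumann}.

Now let Assumption~\ref{sing} hold with $s\ge1$. Suppose that $G',\ldots,G^{(j)}$ are functions in $\mathcal E$ for some $1\le j\le s$. Differentiating $G=QG$ shows that $h=G^{(j)}$ satisfies
\[
h=Qh+z,\qquad z=\sum_{k=1}^j\binom jkF^{(k)}\rho^{(j-k)} .
\]
The functions $\rho,\ldots,\rho^{(j)}$ lie in $\mathcal E$. So $\rho,\ldots,\rho^{(j-1)}$ are absolutely continuous and decay exponentially. Hence $dz\in\mathcal E$, and $dz-\rho\,dF^{(j)}$ is absolutely continuous. With $\Delta_th=h(\cdot+t)-h$ we have
\[
\Delta_th=Q\Delta_th+(\Delta_tF)\,(\nabla h)(\cdot+t)+\Delta_tz .
\]
Since $F$ is Lipschitz, the last two terms have $|\cdot|_\epsilon$-norm $\O(|t|)$ as $t\to0$ when $\epsilon$ is small. By \eqref{neumann}, $|\Delta_th|_{\epsilon/2}=\O(|t|)$. So $h$ has bounded variation and $dh\in\mathcal E$. Now \eqref{leib} gives $dh=Q\,dh+f\,\nabla h\,dy+dz$. By \eqref{neumann},
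\[
dG^{(j)}-\sum_{n\ge0}Q^n\big(\rho\,dF^{(j)}\big)\quad\text{is absolutely continuous.}
\]
If $j<s$, then $dF^{(j)}$ is absolutely continuous, so $G^{(j+1)}$ is a function in $\mathcal E$ and the induction continues. If $j=s$, write the atomic part of $dF^{(s)}$ as $\pm\alpha$ with $\alpha\ge0$, and take $\nu_1=\sum_nQ^n(\rho\alpha)\ge\rho\alpha$. The atoms of $\alpha$ lie in the support of $F$, where $\rho>0$ by Lemma~\ref{pos}. So $\nu_1$ has an atom.
\end{proof}

\begin{proof}[Proof of Lemma \ref{profile}]
\emph{Setting (A).} The upper bound is \eqref{koksma}. For $k\ne0$, integrate in $u$ over the window of $Y$ to get $\hat m(k)=\int_x^\infty\rho(t)e(-kt)\,dt$. By Lemma~\ref{reg}, $\rho$ is absolutely continuous with an integrable derivative. Integration by parts and the Riemann--Lebesgue lemma give $2\pi|k\,\hat m(k)|\to\rho(x)$. This limit is positive by Lemma~\ref{pos}.

\emph{Setting (B).} For $g(\theta)=\theta$, the formula $R(y,u)=y-\bt+\{u-y+\bt\}$ gives
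\begin{equation}\label{fourier}
m(u)=\E\{u-Y+\bt\}-\frac12,\qquad |\hat m(k)|=\frac{|c_k|}{2\pi|k|}\quad(k\ne0).
\end{equation}
For a measure $\nu$, write $\nu[k]=\int e(ky)\,d\nu(y)$. Lemma~\ref{reg} and integration by parts give
\[
|\hat m(k)|=\frac{|\pm\nu_1[k]+\nu_2[k]|}{(2\pi|k|)^{s+1}} .
\]
For $s=0$ the upper bound is \eqref{koksma}. For $s\ge1$ the function $m$ is continuous, and the upper bound follows by summing the Fourier series of $m_q$.

For the lower bound, let $\nu_1$ have an atom of mass $a$ at $y_0$, and choose an integer $K\ge2\nu_1(\R)/a$. Since $\Phi_K\ge0$ and $\Phi_K(0)=K$,
\[
Ka\le\int\Phi_K(q(y-y_0))\,d\nu_1(y)\le\nu_1(\R)+(K-1)\max_{1\le l<K}|\nu_1[lq]| .
\]
So the maximum is at least $a/2$ for every $q$. As $\nu_2[k]\to0$, the lower bound follows.

\emph{Setting (C).} Take $z=2\pi ik/\eta$ in \eqref{product}. The modulus of the product is bounded above and below, so $|c_k|\asymp|k|e^{-2\pi^2|k|/\eta}$ for $k\neq0$. By \eqref{fourier}, $|\hat m(k)|\asymp r(|k|)$. Since $m$ is continuous, both bounds follow.
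\end{proof}

\section{Proofs of Theorem \ref{main} and Its Corollaries}\label{appMain}
Let $p_k/q_k$, $k\ge0$, be the continued fraction convergents of $\tau$, and put $\delta_k=q_k\tau-p_k$. We use the standard facts \cite{Bugeaud} that $q_0=1$, $q_{k+2}\ge2q_k$, and
\[
\frac1{2q_{k+1}}<|\delta_k|<\frac1{q_{k+1}},\qquad
\dz{q\tau}\ge|\delta_k|=\dz{q_k\tau}\quad(k\ge1,\ 1\le q<q_{k+1}).
\]
Since $r$ is decreasing, condition (i) is equivalent to $|\delta_k|/r(q_k)^2\to\infty$, and hence to $r(q_k)\sqrt{q_{k+1}}\to0$.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Sufficiency.} The greedy expansion $n=\sum_{q_k\le n}b_kq_k$ has $\O(\log n)$ terms and satisfies $b_kq_k\le\min(n,q_{k+1})$. Applying Lemma~\ref{drift} to each block, and then Lemma~\ref{profile}, we get
\begin{equation}\label{upper}
\sup_u|D_n(u)|\le C\sum_{k:\,q_k\le n}\min(n,q_{k+1})\,r(q_k)+\O(\log n).
\end{equation}
The $k$-th term is at most $r(q_k)\sqrt{q_{k+1}}\cdot\sqrt{\min(n,q_{k+1})}$. The second factors sum to $\O(\sqrt n)$, because the $q_k$ grow geometrically. Under (i) the first factors tend to zero, so $\sup_u|D_n(u)|=o(\sqrt n)$. Lemma~\ref{decomp} gives (ii) for fixed initial points, and conditioning on $\theta_0$ gives it in general. Using \eqref{koksma} in place of Lemma~\ref{profile} proves the last sentence of the theorem. Clearly (ii) implies (iii) and (iv).

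\emph{A Gaussian subsequence.} Lemma~\ref{drift} with $b=1$ and \eqref{koksma} give $|D_{q_k}|\le4$. So at every irrational level, and for every initial distribution,
\begin{equation}\label{sub}
S_{q_k}/\sqrt{q_k}\tod\mathcal N(0,\sigma^2).
\end{equation}

\emph{A second subsequence.} Suppose that (i) fails. Then $|\delta|\le Cr(q)^2$ along an infinite sequence of convergents $p/q$, where $\delta=q\tau-p$. Along this sequence $q|\delta|\to0$, and
\[
A_q:=r(q)/|\delta|\ge c|\delta|^{-1/2}\to\infty .
\]
Define
\[
h_q(w)=\frac{q}{r(q)}\int_0^{w/q}m_q(t)\,dt .
\]
These functions are $1$-periodic and vanish at $0$. By Lemma~\ref{profile} they are uniformly Lipschitz, and $\hat h_q(l)=\hat m(lq)/(2\pi il\,r(q))$ has modulus at least $c$ for some $1\le l\le K$. Pass to a subsequence along which $\varsigma=\sgn\delta$ is constant and $h_q\to h$ uniformly. The limit $h$ is continuous, periodic and nonconstant.

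For $t\in(0,1)$, let $n=q\lfloor t/(q|\delta|)\rfloor$. Then $n|\delta|\le1$ and $n|\delta|\to t$, so $\sqrt n\le CA_q$. Lemma~\ref{drift} gives $D_n(u)=\varsigma A_q[h_q(qu+n\delta)-h_q(qu)]+\O(1)$. Hence, uniformly in $u$,
\begin{equation}\label{shape}
D_n(u)/A_q=\varsigma\,[h(qu+\varsigma t)-h(qu)]+o(1).
\end{equation}

\emph{Failure of (iii).} Fix $\theta_0=u$, and pass to a further subsequence with $qu\to w$ modulo $1$. Choose $t$ with $h(w+\varsigma t)\ne h(w)$. By \eqref{shape},
\begin{equation}\label{lower}
|D_n(u)|\ge cA_q\ge c'\sqrt n
\end{equation}
for all large $q$ in the subsequence. By Lemma~\ref{decomp}, $S_n/\sqrt n$ does not converge to $\mathcal N(0,\sigma^2)$ along these $n$. By \eqref{sub}, no other limit is possible.

\emph{Failure of (iv).} Let $\theta_0\sim\mathcal P_\tau$. Then $\theta_0$, and hence $q\theta_0$, is uniform modulo $1$. Let $U$ be uniform on $[0,1)$, and choose $t$ such that $B=\varsigma[h(U+\varsigma t)-h(U)]$ is not almost surely zero. This variable is bounded and has mean zero. Pass to a subsequence with $\sqrt n/A_q\to\lambda\in[0,\infty)$. Conditioning on $\theta_0$, Lemma~\ref{decomp}, \eqref{shape} and dominated convergence give
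\[
\E e^{izS_n/A_q}\to e^{-\lambda^2\sigma^2z^2/2}\,\E e^{izB},\qquad z\in\R .
\]
Since $B$ is bounded and nondegenerate, this limit is nondegenerate and not Gaussian. The limit in \eqref{sub} is a nondegenerate Gaussian. By the convergence of types theorem, a nondegenerate limit of $(S_n-b_n)/a_n$ would be an affine image of both, which is impossible.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{rate} and \ref{critical}]
Lemma~\ref{decomp} gives $\|S_n\|_2\asymp|D_n(\theta_0)|+\sqrt n$ for large $n$. Put $\gamma(\mu)=(s+1)/(\mu-1)$.

If $\mu>\mu(\tau)$, then $q_{k+1}\le Cq_k^{\mu-1}$, so $r(q_k)\le Cq_{k+1}^{-\gamma(\mu)}$. By \eqref{upper}, $|D_n|\le C\max(1,n^{1-\gamma(\mu)})\log n$. Letting $\mu\downarrow\mu(\tau)$ proves the upper bound on the limit superior. For $\mu(\tau)=\infty$ that bound is trivial.

The lower bound is immediate if $\mu(\tau)\le2s+3$. Otherwise take $\mu\in(2s+3,\mu(\tau))$. Infinitely many convergents satisfy $|\delta|\le q^{1-\mu}\le r(q)^2$. The derivation of \eqref{lower} applies to them and gives times $n\asymp1/|\delta|$ with $|D_n(\theta_0)|\ge c\,r(q)/|\delta|\ge c'n^{1-\gamma(\mu)}$. Now let $\mu\uparrow\mu(\tau)$.

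The exceptional set is contained in $\{\tau:\mu(\tau)\ge2s+3\}$ and contains $\{\tau:\mu(\tau)\ge\mu\}$ for every $\mu>2s+3$. By the Jarn\'ik--Besicovitch theorem \cite{Bugeaud}, $\{\tau:\mu(\tau)\ge\mu\}$ has Hausdorff dimension $2/\mu$ for every $\mu\ge2$. This proves Corollary~\ref{rate}. In setting (C), condition (i) reads $e^{4\pi^2q/\eta}\dz{q\tau}\to\infty$, which gives Corollary~\ref{critical}.
\end{proof}

\section{Proof of Proposition \ref{res}}
\begin{proof}
Fix $\tau=p/q$. In settings (B) and (C), apply the lower bound of Lemma~\ref{profile} to a large multiple of $q$ and use \eqref{fourier}.

Now let $F_0$ be a normal or Cauchy distribution function in the original units. For small $c>0$, it extends to a bounded holomorphic function on $\{z:|\mathrm{Im}\,z|<c|\mathrm{Re}\,z|\}$. The rescaled distribution function is $F_0(\eta\,\cdot)$. By Cauchy's estimates, $\eta\mapsto F_0(\eta\,\cdot)$ is holomorphic near the positive axis, with values in the bounded functions on $\R$.

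Fix $\eta_0>0$ and take $v$ from Lemma~\ref{contr} at $\eta_0$. On the space of Borel functions with finite norm $\sup|h|/v$, the operator $Q_\eta$ is holomorphic in $\eta$ and has norm less than $1$ near $\eta_0$. Let $\chi=\1_{[0,\infty)}$. The function $Q_\eta\chi-\chi$ is supported in $[-1,1]$ and holomorphic in $\eta$. For real $\eta$ near $\eta_0$ we have $Q_\eta^n\chi\to G_\eta$, and so
\[
G_\eta-\chi=(\mathrm{Id}-Q_\eta)^{-1}(Q_\eta\chi-\chi),\qquad
c_q=1-2\pi iq\int e(qy)(G_\eta-\chi)(y)\,dy .
\]
Thus $c_q(p/q)$ is real-analytic in $\eta\in(0,\infty)$. As $\eta\to\infty$, the rescaled data converge in law to the point mass at $0$, for which $Y=0$. Proposition~\ref{stat}(a) gives $c_q(p/q)\to1$. So its zeros in $\eta$ are isolated, and their union over all $p/q$ is countable.
\end{proof}

\section{Proofs of Theorems \ref{norate} and \ref{integrated}}
Here $g(\theta)=\theta$. By Proposition~\ref{stat}(a), each $c_k(\tau)$ is continuous in $\tau$.

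\begin{proof}[Proof of Theorem \ref{norate}]
We may increase $\gamma_n$ and assume $\gamma_n\ge n^{-1/2}$. Fix a resonant level $p/q$. By continuity and \eqref{fourier}, there are $l\ge1$ and $c>0$ such that $|\hat m(lq)|\ge2\pi lc$ at all levels $\tau$ near $p/q$. Take such a $\tau\ne p/q$ and any $u$, and let $\delta=q\tau-p$.

The function $H(t)=q\int_u^{u+t}m_q$ has period $1/q$, vanishes at $0$, and is $2$-Lipschitz by \eqref{koksma}. Its Fourier coefficient at frequency $lq$ has modulus $|\hat m(lq)|/(2\pi l)\ge c$. So $|H(t\sgn\delta)|\ge c$ for some $t\in[c/2,1/q]$. Put $n=q\lfloor t/|\delta|\rfloor\le1/|\delta|$. Lemma~\ref{drift} gives
\[
|D_n(u)|\ge c/|\delta|-4\ge cn-4 ,
\]
and $n\to\infty$ as $\tau\to p/q$, uniformly in $u$.

Hence, for each integer $N$, the level $p/q$ has a punctured neighborhood on which every $u$ admits some $n\ge N$ with $|D_n(u)|\ge Nn\gamma_n$. Let $O_N$ be the union of these neighborhoods over all resonant levels. It is open and dense, so $\bigcap_NO_N\setminus\mathbb Q$ is a dense $G_\delta$ set. On this set, $\limsup_n|D_n(u)|/(n\gamma_n)=\infty$ for every $u$. On the other hand, $(S_n-D_n(u))/(n\gamma_n)$ is bounded in $L^2$ by Lemma~\ref{decomp}. So $S_n/(n\gamma_n)$ is not tight.
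\end{proof}

\begin{proof}[Proof of Theorem \ref{integrated}]
Rational levels do not affect the integral at fixed $n$. By \eqref{geo}, $\sup_{\tau\in I}\E e^{2\epsilon|\theta_0|}<\infty$ for small $\epsilon$. Apply Lemma~\ref{decomp} conditionally on $\theta_0$. Then $\|E_n\|_2$ is bounded uniformly on $I$, the variables $W_n$ and $D_n(\theta_0)$ are orthogonal, and $\E W_n^2/n\to\sigma^2(\tau)$ boundedly. It remains to find the limit of $n^{-1}\int_I\E D_n(\theta_0)^2\,d\tau$.

Since $\theta_0$ is uniform modulo $1$, Parseval's identity and \eqref{fourier} give
\[
\frac1n\int_I\E D_n(\theta_0)^2\,d\tau=\sum_{k=1}^\infty\frac1{2\pi^2k^2}\int_I|c_k(\tau)|^2\,\Phi_n(k\tau)\,d\tau .
\]
Each integral on the right is at most $\int_0^1\Phi_n(k\tau)\,d\tau=1$. By continuity of $c_k$ and Fej\'er's theorem, it converges to $k^{-1}\sum_{j:\,j/k\in I}|c_k(j/k)|^2$. Apply dominated convergence, and write $j=lp$ and $k=lq$ with $p,q$ coprime. Returning to the original units multiplies the variance by $\eta^2$, which gives the stated formula.

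In setting (C), let $\tau=p/q$ and $z=2\pi ilq/\eta$. Then $e^{az}=e^{bz}=1$, so the infinite product in \eqref{product} equals $1$. Therefore $c_{lq}(p/q)=(2\pi^2lq/\eta)/\sinh(2\pi^2lq/\eta)$, and the formula for $w(p/q)$ follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky, ``Acceleration of stochastic approximation by averaging,'' \emph{SIAM J. Control Optim.}, vol.~30, 1992.
\bibitem{DDB} A.~Dieuleveut, A.~Durmus, and F.~Bach, ``Bridging the gap between constant step size stochastic gradient descent and Markov chains,'' \emph{Ann. Statist.}, vol.~48, 2020.
\bibitem{YBVE} L.~Yu, K.~Balasubramanian, S.~Volgushev, and M.~A. Erdogdu, ``An analysis of constant step size SGD in the non-convex regime: Asymptotic normality and bias,'' in \emph{Proc. NeurIPS}, 2021. arXiv:2006.07904.
\bibitem{ZHCX} Y.~Zhang, D.~Huo, Y.~Chen, and Q.~Xie, ``A piecewise Lyapunov analysis of sub-quadratic SGD: Applications to robust and quantile regression,'' arXiv:2504.08178, 2025.
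\bibitem{WLCW} Z.~Wei, J.~Li, L.~Chen, and W.~B. Wu, ``Central limit theorems for stochastic gradient descent quantile estimators,'' arXiv:2503.02178, 2025.
\bibitem{WLWW} Z.~Wei, J.~Li, L.~Wang, and W.~B. Wu, ``Finite-sample distribution theory and efficient large-scale inference for online quantile regression,'' arXiv:2610.05869, 2026.
\bibitem{ZMM} J.~Zhang, C.~Mao, and D.~Mukherjee, ``Scaling limits of constant-stepsize SGD at flat minima,'' arXiv:2607.16384, 2026.
\bibitem{Gersho} A.~Gersho, ``Stochastic stability of delta modulation,'' \emph{Bell Syst. Tech. J.}, vol.~51, 1972.
\bibitem{CB} J.~C. Candy and O.~J. Benjamin, ``The structure of quantization noise from sigma-delta modulation,'' \emph{IEEE Trans. Commun.}, vol.~29, 1981.
\bibitem{GT} C.~S. G\"unt\"urk and N.~T. Thao, ``Refined error analysis in second-order $\Sigma\Delta$ modulation with constant inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
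\bibitem{TA} P.~Toulis and E.~M. Airoldi, ``Asymptotic and finite-sample properties of estimators based on stochastic gradients,'' \emph{Ann. Statist.}, vol.~45, 2017.
\bibitem{Czudek} K.~Czudek, ``Some counterexamples to the central limit theorem for random rotations,'' arXiv:2201.01594, 2022.
\bibitem{CD} K.~Czudek and D.~Dolgopyat, ``The central limit theorem and rate of mixing for simple random walks on the circle,'' arXiv:2404.11700, 2024.
\bibitem{DFS} D.~Dolgopyat, B.~Fayad, and M.~Saprykina, ``Erratic behavior for 1-dimensional random walks in a Liouville quasi-periodic environment,'' arXiv:1901.10709, 2019.
\bibitem{CL} J.-P. Conze and S.~Le~Borgne, ``On the CLT for rotations and BV functions,'' arXiv:1804.09929, 2018.
\bibitem{KN} L.~Kuipers and H.~Niederreiter, \emph{Uniform Distribution of Sequences}. Wiley, 1974.
\bibitem{Flajolet} P.~Flajolet, ``Approximate counting: A detailed analysis,'' \emph{BIT}, vol.~25, 1985.
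\bibitem{Bugeaud} Y.~Bugeaud, \emph{Approximation by Algebraic Numbers}. Cambridge Univ. Press, 2004.
\bibitem{Berk} K.~N. Berk, ``A central limit theorem for $m$-dependent random variables with unbounded $m$,'' \emph{Ann. Probab.}, vol.~1, 1973.
\bibitem{EPW} J.~D. Esary, F.~Proschan, and D.~W. Walkup, ``Association of random variables, with applications,'' \emph{Ann. Math. Statist.}, vol.~38, 1967.
\end{thebibliography}

\end{document}
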